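# Minimax classification of missing sites from a single image under arbitrary spatial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the classification of the missing sites of an image from its observed part, with no mixing, stationarity or density assumption. We show that one can always do almost as well as the best of $m$ given rules if and only if a combinatorial width of the missingness mechanism is small. When each of $\widehat{\mathbf n}$ sites is missing independently with fixed probability, the minimax excess error has the exact order $\min\{1,(\log m)^{1/2}\,\widehat{\mathbf n}^{-1/4}\}$. For hidden Markov random fields with unknown parameters, at any temperature, one rule comes within $O(\widehat{\mathbf n}^{-1/2}\log\widehat{\mathbf n})$ of the logarithmic risk of the Bayes rule based on all observed sites. In dimension two and higher the exponent $1/2$ is optimal, although the model is parametric. The results are applied to the choice of the vicinity and bandwidth of the kernel rule.

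**Keywords** Bayes rule, Kernel rule, Missing data, Hidden Markov random field, Minimax rate

## 1. Introduction

Clouds and sensor failures leave gaps in satellite images, and the missing pixels often have to be classified with no training data other than the rest of the same image. Younso [22] proposed a kernel rule that predicts the label of a missing site from a fixed vicinity, and Younso, Kanaya and Azhari [23] studied its strong consistency. Like the work on spatial prediction in [2], these results require stationarity and mixing. The $\beta$-mixing condition of [23] even forces a finite range of dependence in dimension two and higher [4]. The benchmark there is the Bayes rule of one vicinity chosen in advance. This leaves two basic questions open. Can one image tell us which classifier to use? Can we approach the Bayes rule that uses every observed site, when the dependence is strong?

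For independent data, the first question is answered by validation and progressive mixtures [3,19]. Bounds for images with a bounded dependence range are given in [21], and limits on the evaluation of black-box algorithms in [11]. On the second question, [6] proves consistency of maximum likelihood for partially observed Gibbs fields, and [7] gives rates for fully observed Ising models with bounded interactions. The closest result without mixing is [9], where the next symbol of an arbitrary finite hidden Markov chain is predicted from $n$ observations with excess logarithmic risk of order $(\log n)/n$. To our knowledge, no corresponding minimax result is known for missing sites.

For $\mathbf n=(n_1,\dots,n_N)$, let $\mathcal I=\{\mathbf i\in\mathbb Z^N:1\le i_a\le n_a,\ a=1,\dots,N\}$ and $\widehat{\mathbf n}=|\mathcal I|$. An *image* is a family $z=(x_{\mathbf i},y_{\mathbf i})_{\mathbf i\in\mathcal I}$ of features in $\mathbb R^d$ and labels in $\{0,\dots,M\}$, $M\ge1$. It is observed on a random set $\mathcal S\subset\mathcal I$. A *task* is a pair $e=(S,\mathbf j)$ with $S\subset\mathcal I$ and $\mathbf j\in\mathcal I\setminus S$. We give it the probability
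$$\mu(S,\mathbf j)=\frac{\mathbb P(\mathcal S=S)}{\mathbb E|\mathcal I\setminus\mathcal S|}.$$
A *rule* $g$ maps $(S,\mathbf j,z_S)$ measurably to a probability vector on the labels. Its error and its logarithmic risk are
$$L(g,z)=\sum_{e}\mu(e)\{1-g(y_{\mathbf j}\mid e,z_S)\},\qquad L^{\log}(g,z)=-\sum_{e}\mu(e)\log g(y_{\mathbf j}\mid e,z_S).$$
Thus $L$ is the expected number of misclassified sites divided by the expected number of missing sites. A rule may use all the observed data, both for training and as predictors.

**Definition 1.1.** The minimax regret against $m$ rules is
$$R_m=\sup_{g_1,\dots,g_m}\ \inf_g\ \sup_z\Big\{L(g,z)-\min_{a\le m}L(g_a,z)\Big\}.$$
We define $R_m^{\log}$ in the same way from $L^{\log}$, over the images for which the minimum is finite.

**Remark 1.1.** A bound on the regret holds image by image. It therefore holds for every random field, whatever its dependence.

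In this paper we characterize the mechanisms for which the regret is small, find its order under independent missingness, and determine the minimax exponent of the logarithmic risk for hidden Markov random fields.

## 2. Notation and general hypotheses

**Definition 2.1.** Write $(S,\mathbf j)\prec(S',\mathbf j')$ if $S\cup\{\mathbf j\}\subset S'$. This is a strict partial order. A *chain* is a set of pairwise comparable tasks, and an *antichain* is a set of pairwise incomparable tasks. The *width* of the mechanism is
$$\Lambda=\max\{\mu(A):A\text{ is an antichain}\}.$$

If $e\prec e'$, the data available at $e'$ allow us to run any rule on $e$ and to check its answer.

**Definition 2.2.** The class $\mathcal H_k$ of hidden Markov random fields consists of the following laws. A hidden field $W\in\{1,\dots,k\}^{\mathcal I}$ has probabilities proportional to
$$\prod_{\mathbf i\in\mathcal I}\phi(w_{\mathbf i})\prod_{a=1}^N\ \prod_{\mathbf i,\,\mathbf i+\mathbf e_a\in\mathcal I}\psi_a(w_{\mathbf i},w_{\mathbf i+\mathbf e_a}),\tag{2.1}$$
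where $\phi$ and $\psi_a$ are arbitrary positive functions and $\mathbf e_a$ are the unit vectors. Given $W$, the pairs $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\{1,\dots,k\}\times\{0,\dots,M\}$ are independent with laws $\xi(\cdot\mid W_{\mathbf i})$, for an arbitrary kernel $\xi$.

**Assumption 1.** The set $\mathcal S$ is independent of the image, and $\mathbb P(\mathcal S\ne\mathcal I)>0$.

**Assumption 2.** The sites are observed independently, each with probability $p\in(0,1)$. We then write $\sigma^2=\widehat{\mathbf n}p(1-p)$.

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

## 3. Preliminary lemmas

Dilworth's theorem [8] states that a finite ordered set whose largest antichain has $w$ elements can be partitioned into $w$ chains. We need its weighted form.

**Lemma 3.1.** *There is a random chain $\mathcal C$ such that $\mathbb P(e\in\mathcal C)=\mu(e)/\Lambda$ for every task $e$.*

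*Proof.* Suppose first that $\mu(e)=c(e)/c$ with integers $c(e)$ and $c$. Replace each $e$ by $c(e)$ incomparable copies. The largest antichain then has $c\Lambda$ elements. Partition the copies into $c\Lambda$ chains and choose one uniformly. The general case follows by rational approximation and compactness. □

**Lemma 3.2.**

*(i) If the law of $\mathcal S$ is invariant under permutations of the sites, then $\Lambda=\max_s\mu(|S|=s)$.*

*(ii) Under Assumption 2, $c/(1+\sigma)\le\Lambda\le1/(2\sigma)$ for an absolute constant $c>0$.*

*(iii) Let the missing set be the union of a Poisson process of clouds $C\subset\mathcal I$, of arbitrary shapes and with $|C|\le a$. Suppose that each site is covered by $\lambda$ clouds on average. Then $\Lambda\le\frac12e^{\lambda}\sqrt{a/(\lambda\widehat{\mathbf n})}$.*

*Proof.* (i) Put $\pi_s=\mu(|S|=s)$. The tasks with $|S|=s$ form an antichain, so $\Lambda\ge\max\pi$. Conversely, order the sites uniformly at random. Independently for each $s$, keep with probability $\pi_s/\max\pi$ the task of predicting site number $s+1$ from the first $s$ sites. This chain contains $e$ with probability $\mu(e)/\max\pi$, and it meets an antichain at most once. Hence $\Lambda\le\max\pi$.

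(ii) Under $\mu$, $|S|$ is binomial with parameters $\widehat{\mathbf n}-1$ and $p$. The lower bound follows from (i) and Chebyshev's inequality. Given an antichain $A$, let $f(S')=1$ if $S'\supset S\cup\{\mathbf j\}$ for some $(S,\mathbf j)\in A$, and $f(S')=0$ otherwise. Then $f$ is increasing, and $f(S\cup\{\mathbf j\})-f(S)=1$ on $A$. Thus
$$\mu(A)\le\frac{\sum_{\mathbf j}\mathbb E\{f(\mathcal S\cup\{\mathbf j\})-f(\mathcal S)\}}{\mathbb E|\mathcal I\setminus\mathcal S|}.\tag{3.1}$$
Under Assumption 2, the right side equals $\operatorname{cov}(f(\mathcal S),|\mathcal S|)/\sigma^2\le1/(2\sigma)$.

(iii) Let $\eta_C$ be the number of clouds equal to $C$, and let $D_Cf\ge0$ be the decrease in $f$ when one such cloud is added. Removing all clouds through $\mathbf j$ uncovers $\mathbf j$. Multiply their intensities by $u\in[0,1]$. The resulting law has density at most $e^{(1-u)\lambda}$ with respect to the original one. Differentiating in $u$ and integrating gives
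$$\mathbb E\{f(\mathcal S\cup\{\mathbf j\})-f(\mathcal S)\}\le\frac{e^\lambda-1}{\lambda}\sum_{C\ni\mathbf j}\mathbb E\eta_C\,\mathbb ED_Cf .$$
Moreover,
$$\sum_C|C|\,\mathbb E\eta_C\,\mathbb ED_Cf=-\operatorname{cov}\Big(f,\sum_C|C|\eta_C\Big)\le\tfrac12\sqrt{a\lambda\widehat{\mathbf n}}.$$
Now use (3.1), whose denominator is $\widehat{\mathbf n}(1-e^{-\lambda})$. □

The next lemma is standard, see [5, Theorem 2.2 and Chapter 9].

**Lemma 3.3.** *In each of $T$ rounds, average $m$ probability forecasts with weights proportional to $\exp(-\eta\times\text{past cumulative loss})$. For the loss $1-g(y)$, the cumulative loss exceeds that of the best forecaster by at most $\eta^{-1}\log m+\eta T/8$. For the loss $-\log g(y)$ and $\eta=1$, the excess is at most $\log m$.*

The lower bounds use only two labels, which we write as $\pm1$.

**Lemma 3.4.** *Let $P_1,\dots,P_m$ be finitely supported laws of images. Let $\theta$ be uniform on $\{1,\dots,m\}$ and $Z\sim P_\theta$. Put*
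$$\Delta(e)=\tfrac12\mathbb E\big\{|\mathbb E(Y_{\mathbf j}\mid Z_S,\theta)|-|\mathbb E(Y_{\mathbf j}\mid Z_S)|\big\}\ge0,\qquad \Delta^{\log}(e)=I(\theta;Y_{\mathbf j}\mid Z_S),$$
*where $I$ denotes mutual information. The mean excess error of any rule over the Bayes rule of $P_\theta$ is at least $\sum\mu\Delta$, and its mean excess logarithmic risk is at least $\sum\mu\Delta^{\log}$. Moreover,*
$$R_m\ge\sum\mu\Delta,\qquad R_m^{\log}\ge\sum\mu\Delta^{\log}\ge2\Big(\sum\mu\Delta\Big)^2.$$

*Proof.* Given a $\sigma$-field $\mathcal G$, the least error is $\frac12-\frac12\mathbb E|\mathbb E(Y_{\mathbf j}\mid\mathcal G)|$, and the least logarithmic risk is the conditional entropy. This proves the first assertion. For the second, take the Bayes rules of the $P_a$ as candidates, and bound the supremum over $z$ from below by the average over $(\theta,Z)$. The last inequality follows from those of Pinsker and Jensen. □

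The following device is the secret sharing scheme of [10].

**Lemma 3.5.** *Let finitely many random signs $B_a$ be attached to nonempty sets $T_a\subset\mathcal I$. There are finite-valued real features such that, for every $S$, the vector $X_S$ determines $(B_a:T_a\subset S)$ and, given these signs, is independent of all previously defined variables.*

*Proof.* Independently for each $a$, write $B_a$ as a product of signs indexed by $T_a$, choosing the representation uniformly. Any proper subfamily of these signs is uniform, whatever the value of $B_a$. Let $X_{\mathbf i}$ encode all the signs indexed by $\mathbf i$. □

A *local system* is a finite alphabet together with a list of allowed patterns for the cubic window of fixed radius around a site. Positions outside $\mathcal I$ appear as the symbol $\#$. A *solution* is a configuration on $\mathcal I$ all of whose windows are allowed.

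**Lemma 3.6.** *For every local system there is $k$ with the following property. On any rectangle on which solutions exist, the field of windows of a uniform random solution is a limit in law of fields of the form (2.1).*

*Proof.* Take as states the allowed windows whose non-$\#$ positions form a rectangle containing the centre. Let $b(w)$ count the nearest neighbours of the centre that are marked $\#$, and put $\phi(w)=e^{\beta b(w)}$. Let $\psi_a$ equal $1$ if the two windows agree on their overlap, and $e^{-\beta^2}$ otherwise. As $\beta\to\infty$, the law becomes uniform on the configurations without disagreement that maximize $\sum b(w_{\mathbf i})$.

Without disagreement, no site of $\mathcal I$ is marked $\#$. So the maximum is attained exactly when all outer neighbours of $\mathcal I$ are marked $\#$. By the rectangular shape of the states, every outside position is then marked $\#$. These configurations are therefore the window fields of the solutions. □

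## 4. Main results

**Theorem 4.1.** *For every missingness mechanism and every $m\ge2$,*
$$\frac\Lambda2\le R_m\le\sqrt{\frac{\Lambda\log m}{2}},\qquad \Lambda\log2\le R_m^{\log}\le\Lambda\log m .$$
*In particular $R_2^{\log}=\Lambda\log2$. Along any sequence of mechanisms, with $m$ fixed, $R_m\to0$ if and only if $\Lambda\to0$.*

**Remark 4.1.** By Lemma 3.2, the regret vanishes for Poisson clouds of size $o(\widehat{\mathbf n})$ at fixed coverage. If the number of missing sites is deterministic, as in [23], then $\Lambda=1$, and some restriction on the field or on the candidates is unavoidable.

**Theorem 4.2.** *Let Assumption 2 hold with $p\ge p_0>0$. There is $c=c(p_0)>0$ such that, for all $\mathbf n$ and all $m\ge2$,*
$$c\min\Big\{1,\sqrt{\frac{\log m}{\sigma}}\Big\}\le R_m\le\min\Big\{1,\sqrt{\frac{\log m}{\sigma}}\Big\},$$
$$c\min\Big\{1,\frac{\log m}{\sigma}\Big\}\le R_m^{\log}\le\min\Big\{\log(M+1),\frac{\log m}{\sigma}\Big\}.$$

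**Remark 4.2.** These are the rates given by an independent validation sample of size $\sigma$. In the worst case, therefore, an image is worth the square root of its expected number of missing pixels. For fixed $p$, the regret vanishes if and only if $\log m=o(\widehat{\mathbf n}^{1/2})$. The lower bounds hold even when the image is drawn from one of $m$ known laws and the candidates are their Bayes rules. These laws depend on $p$, and their real features take very many values.

For $P\in\mathcal H_k$, let $\mathcal E(g,P)=\mathbb E_PL(g,Z)-\inf_{g'}\mathbb E_PL(g',Z)$, and define $\mathcal E^{\log}$ likewise. The benchmark knows $P$ and uses all observed sites.

**Theorem 4.3.**

*(i) Put $B=(N+M+1)k^2\log(\widehat{\mathbf n}+1)$. There are rules $g$ and $\bar g$, not depending on the mechanism, such that*
$$\sup_{P\in\mathcal H_k}\mathcal E^{\log}(g,P)\le\Lambda B,\qquad\sup_{P\in\mathcal H_k}\mathcal E(\bar g,P)\le\sqrt{2\Lambda B}.$$

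*(ii) Let $N\ge2$, let $\mathcal I=\{1,\dots,n\}^N$, and let Assumption 2 hold with $p$ fixed. For every $\delta>0$ there is $k_0$ such that, for $k\ge k_0$ and all large $n$,*
$$\widehat{\mathbf n}^{-1/2-\delta}\le\inf_g\sup_{P\in\mathcal H_k}\mathcal E^{\log}(g,P)\le\frac{B}{2\sqrt{p(1-p)\widehat{\mathbf n}}}.$$

**Remark 4.3.** The interactions may be arbitrarily strong, and no identifiability is required. Part (ii) shows that the rate $(\log n)/n$ of [9] does not extend to missing sites of a field. If $p$ is itself drawn uniformly from $[0,1]$, Lemma 3.2(i) gives $\Lambda=2/(\widehat{\mathbf n}+1)$ and that rate returns. This averaged bound is in the spirit of the area theorem of coding theory [12].

**Remark 4.4.** For the misclassification error over $\mathcal H_k$, with $p$ fixed, part (i) gives $O(\widehat{\mathbf n}^{-1/4}\sqrt{\log\widehat{\mathbf n}})$. We do not prove that this exponent is optimal within $\mathcal H_k$. Nor do we claim that the rules of part (i) can be computed efficiently.

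## 5. Application to the kernel rule

Given a vicinity $\nu$ and a task $(S,\mathbf j)$, put $\nu'=\nu\cap(S-\mathbf j)$. The rule of [23] with bandwidth $b$ and Gaussian kernel $K$, applied to this observed part of the vicinity, is
$$g_{\nu,b}=\arg\max_{0\le y\le M}\sum_{\mathbf i\in S:\ \mathbf i+\nu'\subset S}\mathbb 1_{\{y_{\mathbf i}=y\}}K\Big(\frac{x_{\mathbf j+\nu'}-x_{\mathbf i+\nu'}}{b}\Big).$$
Take as candidates all $\nu\subset[-\rho,\rho]^N\setminus\{\mathbf 0\}$ and all $b$ in a grid of at most $\widehat{\mathbf n}$ values. Under Assumption 2, let $\pi_s$ be the binomial probabilities with parameters $\widehat{\mathbf n}-1$ and $p$. With the chain of Lemma 3.2(i), the rule $\widehat g$ of Theorem 4.1 becomes the following procedure.

1. Put the observed sites in random order.
2. Mark site number $s+1$ with probability $\pi_s/\Lambda$, and let each candidate predict every marked site from its predecessors.
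3. Choose a candidate with probability proportional to $\exp(-\sqrt{8\Lambda\log m}\times\text{number of mistakes})$, and apply it to all the observed data.

For every image,
$$L(\widehat g,z)\le\min_{\nu,b}L(g_{\nu,b},z)+\frac12\sqrt{\frac{(2\rho+1)^N+\log\widehat{\mathbf n}}{\sigma}}.$$
On an $n\times n$ image with $p$ fixed, the procedure thus asymptotically matches the best vicinity of radius $o(\sqrt n)$.

Leave-one-out selection has no such guarantee for general candidates. On a constant image, let one candidate be right exactly when $|S|$ is even and the other exactly when $|S|$ is odd. Leave-one-out then always selects the wrong one.

## 6. Proof of Theorem 4.1

*Upper bounds.* We run progressive validation [3] along the chain of Lemma 3.1. For a chain $C$ and $e\in C$, let $g^C(e)$ be the forecast of Lemma 3.3 after the tasks of $C$ that precede $e$. It depends only on the data available at $e$. Define
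$$\widehat g(e)=\mathbb E\{g^{\mathcal C}(e)\mid e\in\mathcal C\}.$$
Fix $z$, and let $\ell_e$ be the loss at $e$. Both losses are convex, so
$$\sum_e\mu(e)\ell_e(\widehat g)\le\Lambda\,\mathbb E\sum_{e\in\mathcal C}\ell_e(g^{\mathcal C}),\qquad\sum_e\mu(e)\ell_e(g_a)=\Lambda\,\mathbb E\sum_{e\in\mathcal C}\ell_e(g_a).$$
Since $\Lambda\mathbb E|\mathcal C|=1$, Lemma 3.3 bounds the two regrets by $\Lambda\eta^{-1}\log m+\eta/8$ and by $\Lambda\log m$. In the first, take $\eta=\sqrt{8\Lambda\log m}$.

*Lower bounds.* The regrets increase with $m$, so let $m=2$. Let $A$ be an antichain of measure $\Lambda$, and let $\theta$ be a uniform sign. Put $Y_{\mathbf i}=\theta\zeta_{\mathbf i}$, where $\zeta_{\mathbf i}=1$ if $(\emptyset,\mathbf i)\in A$ and the other $\zeta_{\mathbf i}$ are independent uniform signs. For every $(S',\mathbf i)\in A$ with $S'\ne\emptyset$, attach $\zeta_{\mathbf i}$ to $S'$ as in Lemma 3.5.

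At a task $(S,\mathbf j)\in A$, the known signs $\zeta_{\mathbf i}$ are those with $(S',\mathbf i)\in A$ for some $S'\subset S$. They include $\zeta_{\mathbf j}$. They include none with $\mathbf i\in S$, because that would give $(S',\mathbf i)\prec(S,\mathbf j)$. Hence $Z_S$ is independent of $\theta$ and determines $\theta Y_{\mathbf j}$. So $\Delta=1/2$ and $\Delta^{\log}=\log2$ on $A$, and Lemma 3.4 completes the proof. □

## 7. Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1, Lemma 3.2(ii) and the uniform forecast. Theorem 4.1 and Lemma 3.2(ii) also give the lower bounds when $\sigma$ is bounded. We therefore assume that $\sigma$ exceeds a large constant. By Lemma 3.4, it suffices to find $m$ laws with $\sum\mu\Delta\ge c\sqrt{D/\sigma}$, where
$$D=\min\{\log_2m,\sigma\}\ge1 .$$
Constants $c$ and $C$ depend only on $p_0$.

A constant fraction of the missing sites will receive a weak hint, which can be interpreted only if $\theta$ is known. The hints that can be checked against observed labels will come in large groups sharing the same noise, so that they reveal little about $\theta$. The groups form a random set system of the kind introduced by Talagrand [17].

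**Step 1. The laws.** For a constant $\tau\in(0,1/4]$ to be chosen, put
$$s_0=\lceil p\widehat{\mathbf n}\rceil,\qquad \ell=\Big\lfloor\frac{\widehat{\mathbf n}}{\sigma D}\Big\rfloor,\qquad\epsilon^2=\frac{\tau D}{\sigma}.$$
Then $4\le\ell\le s_0/2$. Form a multiset $\mathcal T$ of *terms* by giving each $\ell$-subset of $\mathcal I$ an independent Poisson multiplicity of mean $1/\binom{s_0}{\ell-1}$. Copies are treated as distinct terms.

Let $U$ be a positive integer, also to be chosen. For every $T\in\mathcal T$ and every $\omega=(\theta,u)\in\{1,\dots,m\}\times\{1,\dots,U\}$, draw an independent uniform sign $h_T(\omega)$. We call $(\mathcal T,h)$ the *design*. It is known to the rules.

Given the design, $P_\theta$ is defined as follows. Draw $u$ uniformly, and let the $Y_{\mathbf i}$ be independent uniform signs. Draw independent signs $\chi_T$ with means $\epsilon h_T(\omega)$. For each $T$ and each $\mathbf i\in T$, attach $Y_{\mathbf i}\chi_T$ to $T\setminus\{\mathbf i\}$ by Lemma 3.5.

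We shall show that, averaged over the design,
$$\mathbb E\Delta(S,\mathbf j)\ge c\epsilon\qquad\text{whenever }s:=|S|\in[s_0,s_0+\sigma].\tag{7.1}$$
By the Berry–Esseen theorem, these tasks have $\mu$-measure at least $1/4$. Since $\Delta\ge0$ everywhere, (7.1) yields a design with the required property.

**Step 2. The observation.** Fix a task as in (7.1). Apart from independent noise and the irrelevant labels $Y_S$, the data $Z_S$ amount to the vector $O$ formed by

- the signs $\chi_T$ with $T\subset S$;
- the *hints* $\eta_T=Y_{\mathbf i}\chi_T$ with $T\setminus S=\{\mathbf i\}$, for $\mathbf i\notin S$.

Let $J$ be the number of terms inside $S$, and $H_{\mathbf i}$ the number of hints for $\mathbf i$. These are independent Poisson variables, with means $\lambda_s(s-\ell+1)/\ell$ and $\lambda_s$ respectively, where
$$1\le\lambda_s=\binom{s}{\ell-1}\Big/\binom{s_0}{\ell-1}\le\exp\Big(\frac{\ell\sigma}{s_0-\ell}\Big)\le1+\frac CD.\tag{7.2}$$
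In particular $\mathbb P(H_{\mathbf j}=1)\ge c$. From now on we condition on $H_{\mathbf j}=1$, and call the corresponding term $T^*$.

Given $\omega$ and the design, the density of $O$ with respect to the uniform law is
$$F_\omega(O)=\prod_{T\subset S}\{1+\epsilon h_T(\omega)\chi_T\}\ \prod_{\mathbf i\notin S}\Big[\frac12\sum_{y=\pm1}\ \prod_{T\setminus S=\{\mathbf i\}}\{1+\epsilon y\,h_T(\omega)\eta_T\}\Big].\tag{7.3}$$
The factor for $\mathbf j$ equals $1$.

**Step 3. Concentration of the likelihood.** Let $V=\log F_\omega(O)$, evaluated at the true $\omega$. Replacing $\chi_T$ by $h_T(\omega)\chi_T$ shows that the law of $V$ does not depend on $h$, $\omega$ or $U$.

Let $F$ be one factor of (7.3), and let $\mathbb E_0$ refer to the uniform law. We have $x\log x\le x(x-1)$ and $x\log^2x\le(x-1)^2$ for $x>0$. Hence, under the true law, the first two moments of $\log F$ lie in $[0,\mathbb E_0(F-1)^2]$. For a term inside $S$, $\mathbb E_0(F-1)^2=\epsilon^2$. For a site with $H$ hints, only products of even degree survive in $F$, so $\mathbb E_0(F-1)^2\le2^H\epsilon^4$.

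The mean of $V$ is therefore
$$E_s=\lambda_s\frac{s-\ell+1}{\ell}\,a+(\widehat{\mathbf n}-s-1)\,b(\lambda_s).$$
Here $0\le a\le\epsilon^2$, and $b(\lambda)=\mathbb Eb_H$ with $H$ Poisson of mean $\lambda$ and $0\le b_H\le2^H\epsilon^4$. Since $b'(\lambda)=\mathbb E(b_{H+1}-b_H)$, both $b$ and $|b'|$ are at most $C\epsilon^4$ on the range (7.2).

The variable $V$ is the sum of a compound Poisson variable and of independent contributions from the missing sites. Using $\widehat{\mathbf n}/\ell\le2\sigma D$, $\widehat{\mathbf n}-s\le\sigma^2/p_0$ and (7.2), we obtain
$$E_s+\operatorname{var}V\le C(\sigma D\epsilon^2+\sigma^2\epsilon^4)\le C\tau D^2,$$
$$|E_s-E_{s_0}|\le C(\sigma\epsilon^2+\sigma^2\epsilon^4/D)\le C\tau D.$$
By Chebyshev's inequality, we may fix $\tau=\tau(p_0)$ so that
$$\mathbb P(|V-E_{s_0}|>D/100)\le0.01,\qquad E_{s_0}\le D^2/2000.\tag{7.4}$$
Now set $U=\lceil\exp(E_{s_0}-D/3)\rceil$.

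**Step 4. The value of knowing $\theta$.** Given the design, let $\pi$ be the posterior law of $\omega$ given $O$, and $\pi'$ its posterior law given $(O,\theta)$. Put
$$A=\mathbb E\pi(\omega)=\mathbb E\sum_{\omega'}\pi(\omega')^2,\qquad A'=\mathbb E\pi'(\omega)=\mathbb E\sum_{\omega'}\pi'(\omega')^2 .$$
We have $\mathbb E(Y_{\mathbf j}\mid O,\omega)=\epsilon\,\eta_{T^*}h_{T^*}(\omega)$. The signs $h_{T^*}(\cdot)$ do not occur in (7.3), so they are independent of $(\pi,\pi')$. Thus $\sum\pi(\omega')h_{T^*}(\omega')$ has second moment $A$, and its mean absolute value is at most $\sqrt A$. The same sum with $\pi'$ lies in $[-1,1]$, so its mean absolute value is at least $A'$. Consequently
$$\mathbb E\{\Delta(S,\mathbf j)\mid H_{\mathbf j}=1\}\ge\frac\epsilon2\,(A'-\sqrt A).\tag{7.5}$$

We bound $A$ and $A'$ by two standard arguments of channel coding [18,20]. For any $\gamma$,
$$\mathbb E\{\pi(\omega);V\le\gamma\}=\frac1{mU}\sum_{\omega'}\mathbb E_0\{F_{\omega'}\pi(\omega');F_{\omega'}\le e^\gamma\}\le\frac{e^\gamma}{mU}.$$
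Since $m\ge2^D$, (7.4) gives
$$A\le0.01+2^{-D}U^{-1}\exp(E_{s_0}+D/100).$$
Next, $\pi'(\omega)=e^V/\{e^V+\sum_{u'\ne u}F_{(\theta,u')}(O)\}$. Each summand has mean $1$ over the signs $h_T(\theta,u')$, which are independent of $(O,V)$. By Jensen's inequality and (7.4),
$$A'\ge\mathbb E\frac1{1+(U-1)e^{-V}}\ge\frac{0.99}{1+e^{-0.32D}}.$$

If $D>20$, these bounds give $A\le0.02$ and $A'\ge0.98$. If $D\le20$, then $E_{s_0}\le D/100$, so $U=1$, $A'=1$ and $A\le0.01+e^{0.02}/2<0.53$. In both cases $A'-\sqrt A\ge1/4$. Together with (7.5), this proves (7.1). □

## 8. Proof of Theorem 4.3

*Part (i).* As in [9,19], we predict with a universal coding distribution. Define the *type* of $(w,z)$ as the list of the counts of the values $(w_{\mathbf i},z_{\mathbf i})$ and, in each direction, of the pairs $(w_{\mathbf i},w_{\mathbf i+\mathbf e_a})$. There are at most $e^B$ types. Let $Q$ choose a type uniformly, then a uniform configuration of that type, and retain $z$. Every joint law of Definition 2.2 is constant on each type. Hence $P\le e^BQ$ for all $P\in\mathcal H_k$.

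Let $g=Q(Y_{\mathbf j}\in\cdot\mid z_S)$, and let $G(S)$ be the Kullback–Leibler divergence between the marginals of $P$ and $Q$ on $S$. The function $G$ is increasing, with values in $[0,B]$. By the chain rule, the excess logarithmic risk at $(S,\mathbf j)$ is at most $G(S\cup\{\mathbf j\})-G(S)$. Along any chain of tasks, these increments sum to at most $B$. Lemma 3.1 gives $\mathcal E^{\log}(g,P)\le\Lambda B$.

Let $\bar g$ select a most probable label under $g$. Its excess error is at most the mean $\ell_1$ distance between $g$ and the true conditional law. By the inequalities of Pinsker and Jensen, this is at most $\sqrt{2\Lambda B}$.

*Part (ii).* The upper bound follows from (i) and Lemma 3.2(ii). For the lower bound we hide one bit of the parameter by composing Shamir's scheme [16] along a tree, as in [1]. The bit can be recovered according to a recursive majority, a function whose influence is nearly maximal [14]. That local rules can force a hierarchy is known from tiling theory [15], and the use of hidden sites to carry a computation appears, for example, in [13]. We give a direct construction.

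**Step 1. The layout.** Let $r\ge5$ be a large prime. For an integer $x\ge1$, let $v(x)$ be the exponent of $r$ in $x$, and put $\kappa(x)=xr^{-v(x)}\bmod r$. Let $t$ be the largest integer with $3r^{t+2}\le n$, and let $\mathcal A=\{1,\dots,r^t\}^N$.

We claim that there is a local system, independent of $n$, with exactly one solution, from which each site $\mathbf i$ can read whether it lies in $\mathcal A$ and, if so, the following data for all $a,b$:

- whether $v(i_a)=0$, and whether $i_a=r^t$;
- whether $v(i_a)-v(i_b)$ is negative, $0$, $1$ or larger;
- the digit $\gamma_{ab}$ of order $v(i_a)$ in the base-$r$ expansion of $i_b-1$.

For $a\ne b$, write $(x,y)=(i_a,i_b)$ and impose the constraints below in every plane parallel to these two axes. Each layer of symbols is fixed by a recursion, which gives uniqueness.

The residue $x\bmod r$ is counted from the face $x=1$. For a fixed positive integer $c$, the ray $\{x=cy\}$ is generated from $(c,1)$ by steps $(c,1)$. A layer constant on columns can be equated, on the diagonal, with a layer constant on rows. On the ray $\{x=ry\}$ we can then require column $ry$ to carry the same value as column $y$. This enforces $\kappa(x)$, through $\kappa(x)=x\bmod r$ for $r\nmid x$ and $\kappa(ry)=\kappa(y)$. It enforces the indicator of the powers of $r$ in the same way.

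A scan along row $y$ detects whether it meets the ray $\{x=3r^2y\}$, that is, whether $3r^2y\le n$. We can thus mark the columns $1,r,\dots,r^t$. A scan from the face $x=n$ then identifies $x=r^t$ and $x\le r^t$.

The recursion $F(x,y)=F(x+c,y-1)$, started from $F(x,1)=\kappa(x+c)$ and blank when $x+c>n$, produces $\kappa(x+cy)$ whenever $x+cy\le n$. For $c\le2r^2$ this covers $\mathcal A$. For $h=0,1,2$ and $y'=r^hy$,
$$v(x)<v(y)+h\iff\kappa(x+y')=\kappa(x+2y')=\kappa(x).$$
The forward implication is clear. If $v(y')<v(x)$, the first two values are $\kappa(y')$ and $2\kappa(y')$, which differ. If $v(y')=v(x)$, at least one of $\kappa(x)+\kappa(y')$ and $\kappa(x)+2\kappa(y')$ is nonzero modulo $r$. It is then the corresponding value of $\kappa$, and it differs from $\kappa(x)$. This gives the comparisons of exponents.

Finally, $\gamma_{aa}=\kappa(i_a)-1$. For $b\ne a$, the digit $\gamma_{ab}$ is $0$ when $i_b=1$. From $\mathbf i$ to $\mathbf i+\mathbf e_b$ it increases by one modulo $r$ if $v(i_b)\ge v(i_a)$, and is otherwise unchanged. The claim follows.

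**Step 2. The two fields.** Put $\Sigma=\{0,\dots,r-3\}\times\{0,\dots,r-1\}^{N-1}$. Its size $\ell=(r-2)r^{N-1}$ is odd. Identify $\Sigma$ with a set of nonzero elements of a prime field $\mathbb F$, and write $\gamma(\mathbf i)=(\gamma_{11},\dots,\gamma_{1N})$.

Each site of $\mathcal A$ carries polynomials $f_{\mathbf i,1},\dots,f_{\mathbf i,N}$ over $\mathbb F$ of degree at most $(\ell-1)/2$. For $\theta\in\{0,1\}$, impose the following local constraints inside $\mathcal A$:

(a) $f_{\mathbf i,a}=f_{\mathbf i+\mathbf e_b,a}$ if $b\ne a$ and $v(i_b)\le v(i_a)$;

(b) $f_{\mathbf i,a}=f_{\mathbf i,b}$ if $v(i_a)=v(i_b)$;

(c) $f_{\mathbf i,a}$ is the constant $\theta$ if $i_a=r^t$;

(d) $f_{\mathbf i,2}(0)=f_{\mathbf i,1}(\gamma(\mathbf i))$ if $v(i_1)=v(i_2)+1$ and $\gamma(\mathbf i)\in\Sigma$.

For $1\le h\le t$, partition $\mathcal A$ into *blocks of level $h$*, which are cubes of side $r^h$. Consider the slices $\{i_a=x\}$ of such a block $K$ with $v(x)=h-1$. By (a), $f_{\mathbf i,a}$ is constant on each slice, and (a) does not link it to other blocks. Slices in different directions intersect, so by (b), and since $N\ge2$, they all carry one polynomial $f_K$.

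Call $f_K(0)$ the *secret* of $K$. At a site as in (d) with $v(i_1)=h$, the vector $\gamma(\mathbf i)$ is the position of its level-$h$ block within the parent block. Every block whose position lies in $\Sigma$ contains such a site, on its last face in direction $1$. So (c) and (d) say exactly that $\mathcal A$ has secret $\theta$, and that the child of $K$ in position $\gamma\in\Sigma$ has secret $f_K(\gamma)$.

Following these children from $\mathcal A$ gives an $\ell$-ary tree whose $\ell^{t-1}$ leaves are blocks of level one. In a uniform solution, its polynomials are drawn from the top down, each uniformly given its secret. The polynomials outside the tree are independent of those in the tree and of $\theta$.

Each block of level one has $\ell$ *emitting* sites, those with $v(i_1)=0$ and $\gamma(\mathbf i)\in\Sigma$. For large $r$ we may choose $\alpha\in(0,1)$ with $(1-p\alpha)^\ell=1/2$. With probability $\alpha$, an emitting site shows the secret $s\in\{0,\dots,|\mathbb F|-1\}$ of its block as its feature, and its label is then Bernoulli with mean $s/|\mathbb F|$. In all other cases the feature is blank and the label is $0$. This defines $P_0$ and $P_1$. By Lemma 3.6, both lie in the closure of $\mathcal H_k$ for $k\ge k_0(r,N)$.

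**Step 3. The excess risk.** Call a leaf *open* if an observed site shows its secret. Call any other node open if a majority of its $\ell$ children are open. Each node is open with probability $1/2$, independently for disjoint subtrees. The statuses are visible in the data and are independent of the polynomials. Two facts follow by induction on the level.

- The data determine the secret of an open node, by interpolation.
- The law of the data below a closed node does not depend on its secret. Indeed, it has at most $(\ell-1)/2$ open children, and their secrets are jointly uniform whatever its own secret is.

Let $\mathbf j$ be one of the $\ell^t$ emitting sites of the tree, and condition on $\mathbf j$ being missing. Consider the event that its leaf is closed and that, at each of the $t-1$ ancestors, exactly half of the other $\ell-1$ children are open. This event has probability at least
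$$\frac12\Big\{\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}\Big\}^{t-1}\ge(2\sqrt\ell)^{-t}.$$
On this event the root is closed, so a uniform $\theta$ remains uniform given $Z_S$. At each ancestor, the $(\ell-1)/2$ known values make the next secret on the path a known bijective affine function of the ancestor's secret. The two values of $\theta$ therefore determine two different secrets for the leaf. The two conditional probabilities of $Y_{\mathbf j}=1$ differ by at least $\alpha/|\mathbb F|$. Pinsker's inequality gives
$$\sum\mu\Delta^{\log}\ge\frac{\ell^t}{\widehat{\mathbf n}}\,(2\sqrt\ell)^{-t}\,\frac{\alpha^2}{2|\mathbb F|^2}\ge c(r,p,N)\,\widehat{\mathbf n}^{-1/2}\,n^{-\log3/\log r},$$
where we used $\sqrt\ell/2\ge r^{N/2}/3$ and $n/(3r^3)<r^t\le n$.

On a finite space, $\Delta^{\log}$ is continuous in $(P_0,P_1)$. Hence half of this bound holds for two members of $\mathcal H_k$. Choosing $r$ with $\log3/\log r<N\delta$ and applying Lemma 3.4 completes the proof. □
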